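# The Price of Distribution-Free Burden Parity: Fair Routing When Receptivity Is Seen Only Through Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Burden parity asks that two groups receive unwanted contacts at equal rates. A router that sees only noisy receptivity scores can enforce it by thresholding, provided it knows how receptivity is distributed. We ask what it costs to guarantee parity whoever the receivers are. Consider $n$ receivers per group, Gaussian score noise of size $\sigma$, and a probit engagement link of scale $c$. Our main result is a sharp transition. Holding the burden gap to $n^{-a}$ in expectation and $n^{-b}$ in root mean square costs a polynomially small amount of yield if $a\sigma^2/c^2+b<1/2$. If the inequality is reversed, it can cost order $1/\log n$. For $\sigma<c$ the cost grows no further: one rule has exactly zero expected gap for every configuration of receivers and loses $O(1/\log n)$, which is optimal on every Gaussian population. For $\sigma\ge c$, exact parity with vanishing loss is impossible. Under the logistic link, exact parity has a positive limiting price at every noise level. We identify this price through a linear program and show that, on Gaussian populations, no polynomial tolerance reduces it.

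## 1 Introduction

Leshchikova, Kuskova, Zaytsev and Klimov (2026) study routing when a contact may be unwelcome. They introduce *burden parity*, the equality of per-capita unwanted contacts across groups, and show that noise in receptivity scores moves burden between groups. Their remedies use information beyond the scores: known propensities, a fitted latent distribution, or feedback from people who have already been contacted.

Can a router cancel the transfer from the scores alone? Suppose it knows its measuring instrument, meaning the noise levels and the engagement link, but assumes nothing about the people measured. With noiseless scores it could compute every burden and balance the groups exactly. With noisy scores it can still estimate burdens consistently, so one might expect the guarantee to be nearly free in a large market.

We prove three results. **(i)** Under the probit link, a straight line in the plane of tolerance exponents separates polynomially small losses from losses of order at least $1/\log n$. If the noise is below the link scale, the $1/\log n$ rate is attained even with exact finite-sample parity (Theorem 1). **(ii)** That noise condition cannot be dropped. At the link scale, an exactly fair rule must ignore each receiver's own score. Above it, even a sufficiently small polynomial tolerance drives the yield to zero (Theorem 2). **(iii)** Under the logistic link, exact parity is always available, but its price does not vanish as the market grows (Theorem 3).

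| Link and larger noise level $\bar\sigma$ | Yield lost to exact parity on a Gaussian population |
|---|---|
| probit, $\bar\sigma<c$ | $\Theta(1/\log n)$ |
| probit, $\bar\sigma=c$ | bounded away from zero |
| probit, $\bar\sigma>c$ | all of it |
| logistic, any $\bar\sigma$ | tends to $Y^*-Y^\sharp>0$ (Section 7) |

The obstruction is the threshold itself. The burden of a sharp cutoff depends on fine features of the population that noise hides. A router that promises tight parity must blur its cutoff, and the blur costs yield.

## 2 Related work

**Fair selection under noise.** Emelianov et al. (2020) and Cohen, Lipton and Mansour (2019) study unequal score noise under a specified population model. Gu and Koenker (2020) treat selection as a compound decision problem with an estimated prior. We use the measurement model of Leshchikova et al. (2026), without their assumption of Gaussian receptivity. Their learning guarantee is consistency from repeated feedback. Ours holds in one round, without feedback, uniformly over receivers.

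**Evaluating a selection rule.** The closest statistical work is Chen et al. (2025). Building on Stefanski (1989), they show that the linear welfare of a Gaussian threshold rule has no unbiased estimator of moderate growth. They also give a nearly unbiased estimator and minimax bounds. Such results do not settle our question, because a router need not use thresholds, act separately on each score, or report an estimate. Our lower bounds cover all rules and are stated in lost yield.

**Measurement error.** Several tools come from this literature. They are Fourier truncation (Stefanski and Carroll, 1990; Butucea and Comte, 2009), oscillating perturbations for lower bounds (Fan, 1991), and the use of analytic continuation to study unbiasedness (Stefanski, 1989). The special algebra of logistic links under Gaussian error goes back to Stefanski and Carroll (1987). Lockwood and McCaffrey (2016) study weights that balance an error-prone covariate. Section 6 adapts the Phragmén–Lindelöf arguments behind the uncertainty principle of Hardy (1933).

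## 3 Setup

Groups $g\in\{A,B\}$ have $n$ receivers each. Receiver $j$ in group $g$ has latent receptivity $\theta_j\in\mathbb R$ and score $X_j=\theta_j+\sigma_gZ_j$, with independent standard normal $Z_j$ and $\sigma_g>0$. Write $\bar\sigma=\max_g\sigma_g$. A contact is unwanted with probability
$$u(\theta)=\Phi(-\theta/c)\quad\text{(probit)}\qquad\text{or}\qquad u(\theta)=(1+e^{\theta/c})^{-1}\quad\text{(logistic)}.$$
The router knows $u$ and the $\sigma_g$.

Fix a budget $q\in(0,1/2]$. A *rule* maps the whole score vector to contact probabilities $p_j(X)\in[0,1]$ with $\sum_jp_j\le2nq$. Its *burden gap* is
$$D=\frac1n\sum_{j\in A}p_j(X)u(\theta_j)-\frac1n\sum_{j\in B}p_j(X)u(\theta_j).$$
Let $0\le b<1/2$, $a>0$ and $a\ge b$. A sequence of rules is **$(a,b)$-fair** if
$$\sup_{\theta\in\mathbb R^{2n}}|\mathbb E_\theta D|=O(n^{-a}),\qquad \sup_{\theta\in\mathbb R^{2n}}(\mathbb E_\theta D^2)^{1/2}=O(n^{-b}).$$
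The value $a=\infty$ denotes *exact parity*: $\mathbb E_\theta D=0$ for all $\theta$. The second condition is vacuous when $b=0$.

**Yield.** A *population* draws the $\theta_j$ independently from nondegenerate laws $G_A,G_B$. The yield of a rule is
$$Y=\frac1{2n}\mathbb E\sum_jp_j(X)(1-u(\theta_j)).$$
Let $f_g$ be the score density and let $\bar u_g(x)=\mathbb E[u(\theta)\mid X=x]$. Then $\bar u_g'(x)=\operatorname{Cov}(u(\theta),\theta\mid X=x)/\sigma_g^2<0$.

A *policy* is a measurable function $w:\mathbb R\to[0,1]$, identified up to null sets. Its exposure and burden are $t_g=\int wf_g$ and $h_g=\int w\bar u_gf_g$. Every rule induces the pair of policies
$$w_g(x)=\frac1n\sum_{j\in g}\mathbb E[p_j(X)\mid X_j=x].$$
For this pair, $t_A+t_B\le2q$, $\mathbb ED=h_A-h_B$ and $Y=(t_A+t_B-h_A-h_B)/2$. A pair is *feasible* if $h_A=h_B$ and $t_A+t_B\le2q$.

**Proposition 1 (The informed benchmark and its stability).** *For each population, there is a feasible pair of thresholds $w_g^*=\mathbf 1\{x>\tau_g\}$ that exhausts the budget. Let $Y^*$ be its yield. For some $c_0>0$, every pair with $t_A+t_B\le2q$ satisfies*
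$$Y^*-Y+|h_A-h_B|\ \ge\ c_0\sum_g\Big(\int|w_g-w_g^*|f_g\Big)^2 .$$

*Proof.* The burden of a threshold is continuous and strictly increasing in its exposure, and vanishes at zero. Hence some interior split of $2q$ equalizes the burdens, as in Leshchikova et al. (2026). Call the common burden $h^*$.

Let $\nu\in(0,1)$ be the harmonic mean of the two numbers $\bar u_g(\tau_g)$, and put $\lambda_g=\nu/\bar u_g(\tau_g)$. Then $\lambda_A+\lambda_B=2$, and
$$I:=\sum_g\lambda_g\int|w_g-w_g^*|\,|\bar u_g-\bar u_g(\tau_g)|f_g=\sum_g\lambda_g(h_g-h^*)+\nu(2q-t_A-t_B).$$
Rearranging gives
$$2(Y^*-Y)=I+(1-\nu)(2q-t_A-t_B)-(\lambda_A-1)(h_A-h_B)\ge I-|h_A-h_B|.$$
Put $\Delta=\int|w_g-w_g^*|f_g$. The interval $|x-\tau_g|\le\sigma_g\Delta/2$ has $f_g$-mass at most $\Delta/2$. Outside it, $|\bar u_g-\bar u_g(\tau_g)|$ is at least a constant times $\Delta$. So group $g$ contributes at least a constant times $\Delta^2$ to $I$. ∎

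We call $Y^*-Y$ the *loss*. Constants in loss bounds may depend on the population. Constants in fairness bounds never do.

**Rescaling.** Suppose a pair has exposures and burdens within $\eta$ of a fixed feasible pair with positive burden. Multiplying its two policies by factors $1-O(\eta)$ makes it feasible: first equalize the burdens, then restore the budget.

**Analytic facts.** Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density and $\mathcal Gw(\theta)=\mathbb Ew(\theta+\sigma Z)$, omitting the group index. For bounded $w$, the function $\mathcal Gw$ is entire, and taking absolute values in the Gaussian kernel gives
$$|\mathcal Gw(x+iy)|\le e^{y^2/2\sigma^2}\,\mathcal G|w|(x).\tag{1}$$
Likewise, the probit link satisfies $|u(x+iy)|\le e^{y^2/2c^2}u(x)$. For $z=x+iy$ we also use
$$|\Phi(z)|\le \frac{Ce^{y^2/2}}{1+|y|},\qquad \Phi(-z)\sim\frac{\varphi_1(z)}z\quad\text{as }|y|\to\infty\text{, uniformly for bounded }x.\tag{2}$$
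The first bound follows by integrating $\varphi_1$ vertically from $x$. The second is the standard expansion of the complementary error function (DLMF, §7.12).

**Why the budget is a cap.** Exact parity is incompatible with always spending $2nq$. To see this, set $\theta_j=z$ on $A$ and $\theta_j=y$ on $B$. The expected number $T(z,y)$ of contacts in $A$ is entire in $z$, and would satisfy $T(z,y)(u(z)+u(y))=2nq\,u(y)$. The continuation of $u$ would then omit every value in $(-1,0)$, contradicting Picard's theorem.

## 4 A ledger converts burden estimates into parity

Call $\psi:\mathbb R\to\mathbb R$ a **$(K,\varepsilon)$-meter** for a policy $w$ if
$$|\psi|\le K\qquad\text{and}\qquad|\mathcal G\psi-u\,\mathcal Gw|\le\varepsilon\quad\text{on }\mathbb R.$$
Thus $\psi(X_j)$ estimates receiver $j$'s expected burden with bias at most $\varepsilon$, whatever $\theta_j$ is.

Even an unbiased meter does not directly give exact parity. Tuning a policy on the readings creates bias, and the readings may be negative. The next result deals with both problems.

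**Proposition 2 (Ledger routing).** *Fix $\delta\in(0,1/10)$, and let $1\le K\le n^{1/2-5\delta}$ and $0\le\varepsilon\le n^{-4\delta}$. Suppose each group has a nonempty list of at most $n^2$ policies with $(K,\varepsilon)$-meters. Suppose also that there are nonzero policies $w_A^0,w_B^0$, independent of $n$, satisfying one of the following:*

- *(R1) Both have nonnegative $(1,0)$-meters $\psi_g^0$, independent of $n$.*
- *(R2) Both have $(K,\varepsilon)$-meters $\psi_g^0$.*

*Then for large $n$ there is a rule such that, uniformly in $\theta$,*
$$(\mathbb E_\theta D^2)^{1/2}=O(\varepsilon+K/\sqrt n),\qquad|\mathbb E_\theta D|\le\begin{cases}2\varepsilon&\text{under (R1)},\\ 2\varepsilon+O(K/n)&\text{under (R2)}.\end{cases}$$
*On every population its yield is at least $Y_{\rm list}-O(n^{-\delta})$. Here $Y_{\rm list}$ is the best yield of a feasible pair $(\alpha_Aw_A,\alpha_Bw_B)$ with listed $w_g$ and $\alpha_g\in[0,1]$.*

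**Algorithm (ledger routing).** Put
$$r=\lceil n^{1-\delta}\rceil,\qquad L=n^{1-2\delta},\qquad\eta=n^{-3\delta},\qquad m=\lfloor n-2r/q\rfloor.$$
Shuffle each group and take three disjoint blocks: a pilot of size $r$, a main block of size $m$, and a reserve of size $r$. Receivers who are assigned no probability below are not contacted.

1. *Pilot.* Estimate the exposure and burden of each listed policy by the pilot averages of $w$ and $\psi$. Among scaled pairs with estimated gap at most $2\eta$ in absolute value and estimated total exposure at most $2q+2\eta$, choose one of largest estimated yield. Call it $(w_A,w_B)$, with correspondingly scaled meters $\psi_A,\psi_B$.

2. *Ledger.* Start at $S=0$ and take main receivers in pairs $j\in A$, $k\in B$. Give them provisional probabilities $w_A(X_j)$ and $w_B(X_k)$, and add $\psi_A(X_j)-\psi_B(X_k)$ to $S$. Continue while pairs remain, $|S|\le L-2K$, and the provisional total is at most $2nq-r-2$.

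3. *Settlement under (R1).* In each reserve, start at $V_g=0$. Visit receivers in order, adding $\psi_g^0(X_i)$ to $V_g$, while receivers remain and $V_g\le L-1$. Multiply every provisional probability by $V_AV_B/L^2$. With $S^\pm$ the positive and negative parts of $S$, give each visited reserve receiver the probability
$$w_A^0(X_i)\,S^-V_B/L^2\quad(i\in A),\qquad w_B^0(X_i)\,S^+V_A/L^2\quad(i\in B).$$

4. *Settlement under (R2), replacing step 3.* If either pilot average of $\psi_g^0$ is below $n^{-\delta/2}$, contact nobody. Otherwise keep the provisional probabilities, and visit the reserve of $A$ if $S<0$ or of $B$ if $S>0$. Give each visited receiver probability $w_g^0(X_i)$ and update $S$ by $+\psi_A^0(X_i)$ or $-\psi_B^0(X_i)$. Stop when $S$ reaches or crosses zero, or the reserve ends.

Step 3 is what makes parity exact. Repaying the balance $S$ directly would require dividing by the reserve's unknown burden rate. The rule instead multiplies all other contacts by an independent unbiased reading of that rate, stopped so that the multiplier is nearly one. Appendix A gives the proof.

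**Proposition 3 (Probit meters).** *Consider the probit link, and let $\Omega\ge1$.*

*(i) Put $\ell^{-2}=c^{-2}+\sigma^{-2}$ and $\varepsilon_0=e^{-\ell^2\Omega^2/2}$. The threshold $\mathbf 1\{x>\tau\}$ has a meter with*
$$\varepsilon\le C(1+|\tau|)\,\varepsilon_0,\qquad K\le C(1+|\tau|)\,\Omega\,\varepsilon_0^{-\sigma^2/c^2}.$$

*(ii) If $\sigma<c$, the policy $w^0\equiv1$ has the nonnegative $(1,0)$-meter $\psi^0(x)=\Phi(-x/\sqrt{c^2-\sigma^2})$.*

*(iii) Let $\sigma<c$ and $\kappa=\sigma^2/\sqrt{c^2-\sigma^2}$. Let $\xi$ have density proportional to $(\sin(x/4)/x)^4$. The blurred threshold $w(x)=\Pr(\tau+\xi/\Omega<x)$ has a meter with $\varepsilon=0$ and $K\le1+\kappa\Omega e^{\kappa^2\Omega^2/2}$. Its exposure and burden differ from those of the threshold at $\tau$ by $O(\Omega^{-2})$.*

*Proof.* (i) The target $F(\theta)=u(\theta)\Phi((\theta-\tau)/\sigma)$ has $\|F\|_1\le|\tau|+c+\sigma$. By (1), $|F(x+iy)|\le F(x)e^{y^2/2\ell^2}$. Shifting the contour of $\hat F(\omega)=\int F(\theta)e^{i\omega\theta}d\theta$ to height $\ell^2\omega$ gives $|\hat F(\omega)|\le\|F\|_1e^{-\ell^2\omega^2/2}$. Take
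$$\psi(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat F(\omega)e^{\sigma^2\omega^2/2}e^{-i\omega x}\,d\omega .$$
Then $\mathcal G\psi$ is the Fourier truncation of $F$. Both bounds follow, because $(\sigma^2-\ell^2)/\ell^2=\sigma^2/c^2$.

(ii) Variances add under Gaussian convolution, so $\mathcal G\psi^0=u$.

(iii) The characteristic function $\chi$ of $\xi$ is real and supported on $[-1,1]$. Therefore
$$w(x)=\frac12+\frac1\pi\int_0^\Omega\chi(\omega/\Omega)\sin(\omega(x-\tau))\frac{d\omega}\omega .$$
Define
$$\psi(x)=\frac{\psi^0(x)}2+\frac1\pi\int_0^\Omega\chi(\omega/\Omega)\operatorname{Im}\big[e^{i\omega(x-\tau)}\psi^0(x-i\sigma^2\omega)\big]\frac{d\omega}\omega .$$
Vertical integration gives $|\psi^0(x-i\sigma^2\omega)-\psi^0(x)|\le\kappa\omega e^{\kappa^2\omega^2/2}$. Hence $|\psi-w\psi^0|\le\kappa\Omega e^{\kappa^2\Omega^2/2}$. Both integrands are $O(1+|x|)$, so Fubini's theorem applies under $\mathcal G$.

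Completing the square and shifting the contour gives
$$\mathcal G\big[e^{i\omega x}\psi^0(x-i\sigma^2\omega)\big](\theta)=e^{i\omega\theta-\sigma^2\omega^2/2}\,\mathcal G\psi^0(\theta)=u(\theta)\,\mathcal G[e^{i\omega x}](\theta).$$
Thus $\mathcal G\psi=u\,\mathcal Gw$.

Finally, the exposure and burden of a threshold have bounded second derivatives in $\tau$. Since $\xi$ has mean zero and finite variance, Taylor's theorem gives the $O(\Omega^{-2})$ bound. ∎

## 5 Tight parity forces a blurred threshold

Suppose group $g$ has receptivity law $N(\mu,s^2)$, with density $\gamma$. The posterior variance of $\theta$ given the score is then $v^2=\sigma^2s^2/(\sigma^2+s^2)$. For a policy $w$, define
$$J_w(\omega)=\int u(\theta)\,\mathcal Gw(\theta)\,\gamma(\theta)\,e^{i\omega\theta}\,d\theta .$$
This measures how the policy's burden responds to a ripple of frequency $\omega$ in the population. A fair rule cannot be sensitive to ripples that it cannot detect.

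**Proposition 4 (Undetectable ripples).** *For either link, let $w=w_g$ be induced by an $(a,b)$-fair sequence with $a<\infty$. Uniformly over $\omega$ such that $\zeta:=e^{-v^2\omega^2/2}\le n^{-1/2}$,*
$$|J_w(\omega)|=O\big(n^{-a}+n^{1/2-b}\zeta\big).$$

*Proof.* Fix a phase $\alpha$ and put $k(\theta)=\cos(\omega\theta+\alpha)-\mathbb E\cos(\omega\theta+\alpha)$. The prior and posterior means of the cosine are both at most $\zeta$ in absolute value. Replace $\gamma$ by the density $\gamma(1+k/4)$, leaving the other group unchanged. Mark the new quantities with a tilde.

We have $\tilde f/f=1+\mathbb E[k\mid X=x]/4$. So $|\tilde f/f-1|\le\zeta/2$ and $|f/\tilde f-1|\le\zeta$. The $\chi^2$-divergence of the old law of the score vector from the new one is at most $(1+\zeta^2)^n-1\le2n\zeta^2$.

Let $\tilde D=\tilde{\mathbb E}[D\mid X]$, a function of the scores. By Cauchy–Schwarz and Jensen,
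$$|\mathbb E\tilde D-\tilde{\mathbb E}\tilde D|=O(n^{1/2-b}\zeta).$$
Both $\tilde{\mathbb E}\tilde D$ and $\mathbb ED$ are $O(n^{-a})$. Writing $\tilde u(x)=\tilde{\mathbb E}[u(\theta)\mid X=x]$, we obtain
$$\Big|\int w(\tilde u-\bar u)f\Big|=|\mathbb E\tilde D-\mathbb ED|=O(n^{-a}+n^{1/2-b}\zeta).$$
Bayes' rule gives $(\tilde u-\bar u)f=\frac14\mathbb E[uk\mid X=x]f-\tilde u(\tilde f-f)$. The integral therefore equals $\frac14\operatorname{Re}(e^{i\alpha}J_w(\omega))+O(\zeta)$. Choose $\alpha$ so that the real part equals $|J_w(\omega)|$. ∎

**Theorem 1 (The price of parity).** *Consider the probit link.*

*(i) If $a\bar\sigma^2/c^2+b<1/2$, there are $\delta>0$ and an $(a,b)$-fair sequence with loss $O(n^{-\delta})$ on every population.*

*(ii) If $\bar\sigma<c$, then for every $b<1/2$ there is an $(\infty,b)$-fair sequence with loss $O(1/\log n)$ on every population.*

*(iii) Suppose one group is Gaussian, with posterior variance $v^2$ satisfying $av^2/c^2+b>1/2$. Then every $(a,b)$-fair sequence has loss at least $c_1/\log n$ on this population, for some $c_1>0$ and all large $n$.*

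Since $v^2\uparrow\sigma_g^2$ as $s\to\infty$, part (iii) shows that the boundary in (i) is sharp at every noise level. With $a=\infty$, it shows that (ii) is optimal on every Gaussian population, even among rules designed for that population. With $a=b$, the critical size of the root-mean-square gap is $n^{-c^2/(2(c^2+\bar\sigma^2))}$.

*Proof.* (i) List the thresholds with $\tau\in n^{-1}\mathbb Z\cap[-\log n,\log n]$. By rescaling, $Y_{\rm list}\ge Y^*-O(1/n)$.

Choose $a'>a$ and $\delta<\min(a/4,1/10)$ with $a'\bar\sigma^2/c^2+b+5\delta<1/2$. Apply Proposition 3(i) with $\varepsilon_0=n^{-a'}$. For large $n$, it supplies meters with $\varepsilon=n^{-a}$ and $K=n^{1/2-b-5\delta}$.

If $\bar\sigma<c$, apply Proposition 2 under (R1), using Proposition 3(ii). Otherwise $a<1/2$, so $K/n\le n^{-a}$. Then apply it under (R2) with $w_g^0=\mathbf 1\{x>0\}$.

(ii) Choose $\delta>0$ with $b+6\delta<1/2$. List blurred thresholds on the same grid, with $\Omega$ given in each group by $\kappa^2\Omega^2/2=(1/2-b-6\delta)\log n$. Proposition 3(iii) supplies meters with $\varepsilon=0$ and $K=n^{1/2-b-5\delta}$. By rescaling, $Y_{\rm list}\ge Y^*-O(1/\log n)$. Apply Proposition 2 under (R1).

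(iii) We may assume that $a$ is finite. Work in the Gaussian group, with optimal threshold $w^*=\mathbf 1\{x>\tau\}$. Now put
$$\ell^{-2}=c^{-2}+v^{-2}=c^{-2}+\sigma^{-2}+s^{-2}.$$
Shift the contour defining $J$ to $z=x+iy$ with $y=\ell^2\omega$. There $|\gamma(z)|=\gamma(x)e^{y^2/2s^2}$. Applying (1) to $w-w^*$ and (2) to $u$ gives
$$|J_w(\omega)-J_{w^*}(\omega)|\le\frac C\omega\,e^{-\ell^2\omega^2/2}\int|w-w^*|f.\tag{3}$$

Next we evaluate $J_{w^*}$. Since $\mathcal Gw^*(z)=\Phi((z-\tau)/\sigma)$, (2) gives, for fixed $x$ as $\omega\to\infty$,
$$u(z)\,\mathcal Gw^*(z)\,\gamma(z)\sim\frac{c\sigma}{y^2}\,\varphi_1\Big(\frac zc\Big)\varphi_1\Big(\frac{z-\tau}\sigma\Big)\gamma(z)=\frac{C_1}{y^2}\,e^{-(z-x_0)^2/2\ell^2},$$
with constants $C_1>0$ and $x_0\in\mathbb R$. On the shifted contour,
$$e^{-(z-x_0)^2/2\ell^2+i\omega z}=e^{-(x-x_0)^2/2\ell^2}\,e^{i\omega x_0-\ell^2\omega^2/2}.$$
By the first bound in (2), the integrand of $J_{w^*}$ multiplied by $y^2e^{\ell^2\omega^2/2}$ is dominated by $C\gamma(x)$. Dominated convergence gives
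$$\omega^2e^{\ell^2\omega^2/2}\,|J_{w^*}(\omega)|\longrightarrow C_2>0.\tag{4}$$

Because $a\ge b$, we can choose $a'<a$ such that both $a'v^2/c^2+b>1/2$ and $a'(1+v^2/c^2)>1/2$. Define $\omega$ by $e^{-\ell^2\omega^2/2}=n^{-a'}$. Then $\omega^2\asymp\log n$ and $\zeta=n^{-a'(1+v^2/c^2)}\le n^{-1/2}$. By Proposition 4,
$$e^{\ell^2\omega^2/2}|J_w(\omega)|=O\big(n^{a'-a}+n^{1/2-b-a'v^2/c^2}\big)=o(\omega^{-2}).$$
Together with (3) and (4), this forces $\int|w-w^*|f\ge C_3/\omega$ for some $C_3>0$. Proposition 1 now gives a loss of at least $c_0C_3^2/\omega^2-O(n^{-a})$. ∎

## 6 Noise beyond the link scale shuts routing down

Write $P_j(\theta)=\mathbb E_\theta p_j(X)$. Fix $j\in A$ and hold all coordinates except $\theta_j$ fixed. As functions of $\theta_j$,
$$P_j=\mathcal Gw,\qquad n\,\mathbb E_\theta D=u\,\mathcal Gw-\mathcal G\psi,\qquad 0\le w\le1,\quad|\psi|\le n.\tag{5}$$
Here $w(x)=\mathbb E_\theta[p_j\mid X_j=x]$, and $\psi(x)$ is the corresponding conditional mean of $\sum_{i\in B}p_iu(\theta_i)-\sum_{i\in A\setminus\{j\}}p_iu(\theta_i)$. So every fair rule contains a meter, whether or not it was designed with one.

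**Theorem 2 (The noise condition is necessary).** *Consider the probit link.*

*(i) Let $\sigma_A>c$. There is $C=C(\sigma_A,c)$ such that rules with $\sup_\theta|\mathbb E_\theta D|\le n^{-C}$ have yield tending to zero on every population. For each $n$, a rule with exact parity almost surely contacts nobody.*

*(ii) Let $\sigma_A=c$. Under exact parity, $P_j$ does not depend on $\theta_j$ for any $j\in A$. The loss on each population is therefore bounded away from zero.*

*Proof.* Write $\sigma=\sigma_A$ and $P=\mathcal Gw$. For real $x$, the function $F(z)=P(x+\sqrt z)P(x-\sqrt z)$ is entire and real on $\mathbb R$. By (1),
$$|F(z)|\le\exp\big((|z|-\operatorname{Re}z)/2\sigma^2\big).\tag{6}$$

(i) Put $d=(c^{-2}-\sigma^{-2})/4>0$. Choose $R>2$ so that
$$4+2(\sigma^{-2}+2d)-\frac{4d}{\pi^2}\log R\le-2,$$
and set $C_0=2+4R/c^2$. We claim that for each $T$ and all sufficiently large $M$,
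$$|\psi|\le M\ \text{ and }\ |uP-\mathcal G\psi|\le M^{-C_0}\text{ on }\mathbb R\quad\Longrightarrow\quad P\le1/M\text{ on }[-T,T].\tag{7}$$

On the strip $y^2\le4R\log M$, (1) gives $|uP-\mathcal G\psi|\le M^{C_0}$. The three-lines theorem improves this to $|uP-\mathcal G\psi|\le1$ on $y^2\le R\log M$. On that smaller strip, $|uP|\le2Me^{y^2/2\sigma^2}$. Divide by $u$ using (2) when $|y|$ exceeds a constant depending on $T$, and use (1) otherwise. For large $M$ this gives
$$|P(x+iy)|\le M^2e^{-dy^2}\qquad(|x|\le T,\ y^2\le R\log M).$$

Consider the subharmonic function $H(z)=\log|F(z\log M)|/\log M$. It satisfies $H\le|z|/\sigma^2$ everywhere, $H\le0$ on $[0,R]$, and $H\le4-2d|z|$ on $[-R,0]$. By the maximum principle, on the upper half-disc of radius $R$ it lies below the bounded harmonic function
$$U(z)=4+\frac{2d}\pi\operatorname{Im}\Big(z\log\frac zR\Big)+R(\sigma^{-2}+2d)\,\frac2\pi\arg\frac{R+z}{R-z}.$$
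Indeed, the middle term equals $0$ on $(0,R)$, equals $-2d|z|$ on $(-R,0)$, and is at least $-2dR$ on the arc. The argument in the last term is $0$ on the diameter and $\pi/2$ on the arc.

On the upper unit semicircle, the last term is at most $2(\sigma^{-2}+2d)$, and the middle term has mean $-(4d/\pi^2)(1+\log R)$. Since $H(\bar z)=H(z)$, the sub-mean inequality gives $H(0)\le-2$. This proves (7).

Apply (7) to (5) with $M=n$ and $C=C_0+1$. Since $T$ is arbitrary, $t_A\to0$. Then $h_A\to0$ and $h_B\to0$, and $\bar u_B>0$ forces $t_B\to0$. Under exact parity at fixed $n$, let $M\to\infty$ instead. This gives $P_j\equiv0$ on $A$, and parity gives the same on $B$.

(ii) Exact parity, (1) and (2) give $|P(x+iy)|=O(1+|y|)$ for fixed $x$. Hence $F(z)/(z+i)$ is bounded on $\mathbb R$.

For $\epsilon>0$, (6) shows that $e^{i\epsilon z}F(z)/(z+i)$ is bounded on a thin sector $0\le\arg z\le\alpha$. The remaining sector $\alpha\le\arg z\le\pi$ has opening less than $\pi$, so Phragmén–Lindelöf bounds it there too. It is therefore bounded on the upper half-plane by its supremum on $\mathbb R$, which does not depend on $\epsilon$.

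Letting $\epsilon\to0$ and reflecting gives $|F(z)|=O(1+|z|)$. So $F$ is affine. It is bounded on $[0,\infty)$, hence constant. Thus $P(x+t)P(x-t)=P(x)^2$ for all real $x,t$. Either $P\equiv0$, or $\log P$ is affine and bounded above. In both cases $P$ is constant.

Gaussian convolution is injective, so the induced policy $w_A$ is constant. A constant policy stays a fixed distance from $w_A^*$, and Proposition 1 bounds the loss below. ∎

## 7 The logistic link has a permanent price

Leshchikova et al. (2026) fit a logistic link and analyze a probit link, noting that the two agree closely on their data. For distribution-free parity the links behave differently.

Let $\Lambda=\sigma^2/c$. Call a policy $w$ **balanced** if
$$\sum_{k\in\mathbb Z}(-1)^k\,(w\varphi_\sigma)(x+k\Lambda)=0\quad\text{for almost every }x.\tag{8}$$
Let $Y^\sharp$ be the supremum of the yield over feasible pairs of balanced policies, each group using its own $\sigma_g$. This is the informed router's linear program with the added linear constraints (8).

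For an example, take $\tau\ge0$. Set $w=0$ below $\tau$, set $w=1$ above $\tau+\Lambda$, and in between set
$$w(x)=\sum_{k\ge1}(-1)^{k-1}\varphi_\sigma(x+k\Lambda)/\varphi_\sigma(x)\in(0,1).$$
This policy is balanced. It blurs the threshold over a width $\sigma^2/c$, which does not shrink with $n$.

**Theorem 3 (The limiting price under the logistic link).** *Consider the logistic link, with any $\sigma_A,\sigma_B>0$.*

*(i) On every population, $0<Y^\sharp<Y^*$, and every rule with exact parity has $Y\le Y^\sharp$.*

*(ii) One sequence of rules has exact parity, root-mean-square gap $O(n^{-1/2})$, and $Y\to Y^\sharp$ on every population.*

*(iii) If both groups are Gaussian, every $(a,0)$-fair sequence with $a>0$ has $\limsup Y\le Y^\sharp$.*

*Proof.* The poles of $u$ are $z_k=i\pi c(2k+1)$ for $k\in\mathbb Z$. The sum in (8) is $\Lambda$-antiperiodic, and its Fourier coefficients are proportional to
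$$\int w(x)\varphi_\sigma(x)e^{i\pi(2k+1)x/\Lambda}\,dx=e^{z_k^2/2\sigma^2}\,\mathcal Gw(z_k).$$
So $w$ is balanced exactly when $\mathcal Gw$ vanishes at every pole of $u$. In particular, the balanced policies form a weak-* compact, metrizable subset of $L^\infty$. Exposure and burden are continuous on this set, so $Y^\sharp$ is attained.

(i) Scaled copies of the example show that $Y^\sharp>0$. Suppose a threshold were balanced. Then the real-analytic function $\sum_{k\ge0}(-1)^k\varphi_\sigma(x+k\Lambda)$ would vanish on $(\tau,\tau+\Lambda)$, although it is positive for $x>0$. So no threshold is balanced, and Proposition 1 gives $Y^\sharp<Y^*$.

Under exact parity, (5) reads $\mathcal Gw=(1+e^{\theta/c})\mathcal G\psi$, which vanishes at every $z_k$. The same holds in group $B$. Averaging over the other coordinates and over $j$ shows that the induced policies are balanced. Hence $Y\le Y^\sharp$.

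(ii) Define $\mathcal T\psi(x)=(\psi\varphi_\sigma)(x-\Lambda)/\varphi_\sigma(x)$. A change of variables gives $\mathcal G\mathcal T\psi=e^{\theta/c}\mathcal G\psi$. For balanced $w$, define $\psi$ almost everywhere by
$$(\psi\varphi_\sigma)(x)=\sum_{k\ge0}(-1)^k(w\varphi_\sigma)(x-k\Lambda)=\sum_{k\ge1}(-1)^{k-1}(w\varphi_\sigma)(x+k\Lambda).$$
The first series for $x\le0$, and the second for $x>0$, show that $|\psi|\le\sum_{k\ge0}e^{-k^2\Lambda^2/2\sigma^2}$. Also $\psi+\mathcal T\psi=w$, so $\mathcal G\psi=u\,\mathcal Gw$. Thus all balanced policies have unbiased meters with a common bound.

Condition (R1) holds with $\psi^0=\alpha\mathbf 1_{[0,1]}$ and $w^0=\psi^0+\mathcal T\psi^0$, for small $\alpha>0$. In each group, list the first $n$ members of a weak-* dense sequence of balanced policies. By rescaling, $Y_{\rm list}\to Y^\sharp$ on every population. Apply Proposition 2.

(iii) We may assume that $a$ is finite. Let $w_n$ be the induced policy in either group, and define $\omega_n$ by $e^{-v^2\omega_n^2/2}=n^{-1/2-a}$. Fix $k\ge0$. The numbers $e^{iz_l}$ are distinct, so some polynomial $Q$ of degree at most $k$ has $Q(e^{iz_k})=1$ and $Q(e^{iz_l})=0$ for $0\le l<k$. Proposition 4, at the frequencies $\omega_n,\dots,\omega_n+k$, gives
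$$\int u(\theta)\,\mathcal Gw_n(\theta)\,\gamma(\theta)\,Q(e^{i\theta})\,e^{i\omega_n\theta}\,d\theta=O(n^{-a}).$$
Shift the contour to height $2\pi c(k+1)$, where $u$ is bounded. Only the pole $z_k$ contributes, and $u$ has residue $-c$ there. By (1), the integral equals
$$-2\pi ic\,\gamma(z_k)\,\mathcal Gw_n(z_k)\,e^{-\pi c(2k+1)\omega_n}+O\big(e^{-\pi c(2k+2)\omega_n}\big).$$
Since $\omega_n\asymp\sqrt{\log n}$, it follows that $\mathcal Gw_n(z_k)\to0$. Conjugation handles negative $k$. Every weak-* limit point of the induced pairs is therefore balanced and feasible, which proves the claim. ∎

## 8 Discussion and limitations

Thresholds are optimal when the population is known. The results above measure how far a router must depart from them to promise parity without that knowledge. Under the probit link with $\bar\sigma<c$, once the tolerance is strictly beyond the boundary of Theorem 1, tightening it to zero leaves the worst-case order of the loss unchanged.

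The leading constant of the $1/\log n$ loss remains open. So does the exact order of the loss for $\bar\sigma\ge c$ at tolerances between those covered by Theorem 1(i) and Theorem 2. The loss bounds are asymptotic and have not been calibrated to data. We assume equal group sizes, Gaussian noise of known variance, and a known link. The contrast between Theorems 1 and 3 shows that the last assumption matters.

Fairness is required over unbounded receptivities. For exact parity this makes no difference, since parity on any open box extends to all of $\mathbb R^{2n}$ by analyticity. For polynomial tolerances, a known bound on receptivity could move the boundary.

## A Proof of Proposition 2

We analyze the algorithm with its shuffle. Averaging over the shuffle gives a rule in the sense of Section 3. It preserves the budget and all means, and does not increase $\mathbb E_\theta D^2$.

We use the following inequality of Hoeffding (1963). An average of $r$ variables in $[-K,K]$, independent or sampled without replacement, deviates from its mean by more than $\eta/2$ with probability at most
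$$2e^{-r\eta^2/8K^2}\le2e^{-n^{3\delta}/8}.\tag{9}$$

**Validity.** After step 2, $|S|\le L$. In step 3, $0\le V_g\le L$. So all probabilities lie in $[0,1]$. The main blocks use at most $2nq-r$ of the budget. At most one reserve receives contacts, and it uses at most $r$.

**Fairness under (R1).** Fix $\theta$, the shuffle and the pilot scores. Define $\tilde S$ and $\tilde V_g$ like $S$ and $V_g$, over the same receivers, but with each reading $\psi(X_j)$ replaced by $u(\theta_j)w(X_j)$ for the corresponding policy. Then
$$nL^2D=\tilde SV_AV_B+S^-\tilde V_AV_B-S^+V_A\tilde V_B.$$
Subtracting $(S+S^--S^+)V_AV_B=0$ gives
$$nD=(\tilde S-S)\frac{V_AV_B}{L^2}+(\tilde V_A-V_A)\frac{S^-V_B}{L^2}-(\tilde V_B-V_B)\frac{S^+V_A}{L^2}.\tag{10}$$
The main stage and the two reserves use disjoint scores. So each fraction in (10) lies in $[0,1]$ and is independent of the difference it multiplies.

Whether a receiver is processed is decided before that receiver's score is read. Hence $\tilde V_g-V_g$ is a stopped martingale, with mean zero and second moment at most $n$. Likewise, $\tilde S-S$ is a stopped martingale with second moment at most $2n(K+1)^2$, plus a drift of absolute value at most $2n\varepsilon$. Both fairness bounds follow from (10).

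**Fairness under (R2).** Let $S$ now denote the final balance, with $S=0$ if the pilot test fails. By the same argument, $nD-S$ is a stopped martingale with second moment $O(nK^2)$, plus a drift of absolute value at most $2n\varepsilon$.

To bound $S$, condition on all scores and apply (9) to the shuffle. Except with probability $O(e^{-n^{3\delta}/8})$, the pilot and reserve averages of $\psi_g^0$ differ by at most $\eta$ in each group. If the pilot test passes, each reserve's readings then sum to at least $r(n^{-\delta/2}-\eta)>L$. The balance therefore reaches or crosses zero, and ends with $|S|\le K$. In all cases $|S|\le2nK$, so $\mathbb E_\theta S^2=O(K^2)$. Both fairness bounds follow.

**Yield.** Fix a population. By (9), a union bound and $\varepsilon\le\eta/2$, all pilot estimates are within $\eta$ of the truth, except with probability $O(1/n)$. On this event, every feasible scaled pair is admissible in step 1. The chosen pair thus has yield at least $Y_{\rm list}-4\eta$, absolute gap at most $4\eta$, and total exposure at most $2q+4\eta$.

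Condition on such a pilot. Three things could then go wrong.

- *The ledger stops on its balance.* The total drift of $S$ over $m$ pairs is at most $n(4\eta+2\varepsilon)=o(L)$. By Kolmogorov's maximal inequality, this stop has probability $O(nK^2/L^2)=O(n^{-6\delta})$.
- *The ledger stops on its budget.* The provisional total over all $m$ pairs has mean at most $2nq-4r+4n\eta$ and variance $O(n)$. By Chebyshev's inequality, this stop has probability $O(n/r^2)$.
- *A reserve runs out under (R1), or the pilot test fails under (R2).* The population mean of $\psi_g^0$ is bounded away from zero, because $w_g^0$ is fixed and nonzero. Since $L=o(r)$, (9) bounds this probability by $O(1/n)$.

Outside an event of probability $O(n^{-\delta})$, all $m$ pairs are therefore processed, and each main receiver keeps at least a fraction $(1-1/L)^2$ of the provisional probability. Reserve contacts only add yield. Since $m/n=1-O(n^{-\delta})$, the yield is at least $Y_{\rm list}-O(n^{-\delta})$. ∎
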